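\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\p}{{\bm p}}
\newcommand{\q}{{\bm q}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{The Optimal Generalized Triangle Inequality for\\
Pairwise Multi-Marginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-marginal optimal transport (MMOT) compares $n$ distributions through one joint
coupling. Algorithms that use it as a multi-way distance rely on a generalized triangle
inequality, and their guarantees improve with the constant $C(n)$ in that inequality. For
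pairwise MMOT, Mi, Sheikholeslami and Bento showed that the best constant lies between $1$
and $n-1$, and is at least $(n-1)/5$ when $n>7$. We determine it exactly: for every $n$ and
every transport exponent it equals $n(n^2-n-1)/(n^2+n-4)$. We begin with a negative result:
the constant $n-1$, which is valid for points, fails for distributions. We then prove the
optimal inequality, and show that uniform distributions on subsets of a Hamming cube turn it
into an equality. We also find the optimal constants for sums of powers of distances, and
for the Wasserstein barycenter distance. The latter is $n^2/(n+2)$ for $n\ge4$, which
improves a bound of Kiss, Marichal and Teheux for all $n\ge5$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\p^1$ and $\p^2$ be probability measures on a complete separable metric space
$(\Omega,d)$, and let $\ell\ge1$. Their \emph{Wasserstein distance} (WD) is the value of the
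optimal transport problem
\begin{equation}\label{eq:ot}
\W(\p^1,\p^2)=\inf_{\pi}\Big(\int d(x_1,x_2)^\ell\,{\rm d}\pi\Big)^{1/\ell},
\end{equation}
in which $\pi$ runs over the measures on $\Omega^2$ with marginals $\p^1$ and $\p^2$. It is
a metric on the measures with a finite $\ell$th moment \cite{AG}.

Multi-marginal optimal transport (MMOT) couples $n$ measures at once; see \cite{Pass} for a
survey. Mi, Sheikholeslami and Bento \cite{MSB} studied the \emph{pairwise MMOT}
\begin{equation}\label{eq:mmot}
\W(\p^1,\dots,\p^n)=\inf_{\pi}\sum_{1\le i<j\le n}
\Big(\int d(x_i,x_j)^\ell\,{\rm d}\pi\Big)^{1/\ell},
\end{equation}
where a single measure $\pi$ on $\Omega^n$, with marginals $\p^1,\dots,\p^n$, must serve all
the pairs. They proved, for finitely supported measures, the \emph{generalized triangle
inequality}
\begin{equation}\label{eq:gti}
C(n)\,\W(\p^1,\dots,\p^n)\le\sum_{r=1}^n\W(\p^1,\dots,\p^{r-1},\p^0,\p^{r+1},\dots,\p^n),
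\end{equation}
where $\p^0$ is an arbitrary additional measure. Their Theorems 3 and 4 say that
\eqref{eq:gti} holds with $C(n)=1$ for all $n$ and with $C(n)=(n-1)/5$ for $n>7$, and that it
cannot hold in general with $C(n)>n-1$. The value of the constant matters in applications.
We illustrate this with two examples adapted from \cite{MSB}.

\medskip\noindent
{\bf Example 1:} Let $S$ be a set of $N$ distributions, and let $\Delta$ be the maximum of
$\W$ over $S^n$. Fix any $\p^0\in S$ and evaluate $\W$ only on the $\mathcal O(N^{n-1})$
tuples that contain it. Applying \eqref{eq:gti} to a maximizing tuple shows that we see a
value of at least $(C(n)/n)\Delta$. With $C(n)=(n-1)/5$ this guarantee stays below
$\Delta/5$. With our constant it exceeds $(1-2/n)\Delta$. For triples it rises from
$\Delta/3$ to $5\Delta/8$.

\medskip\noindent
{\bf Example 2:} To cluster $S$, one can build a hypergraph from the triples on which $\W$ is
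below a threshold. Write $\W^{i,j,k}$ for $\W(\p^i,\p^j,\p^k)$. By \eqref{eq:gti},
$\W^{0,1,2}\ge C(3)\W^{1,2,3}-\W^{0,1,3}-\W^{0,2,3}$. Three known values can therefore rule
out a fourth triple with no further transport computation. We show that this test remains
valid when $C(3)$ is raised from $1$ to $15/8$, and that in general it cannot be raised
further.

\medskip
Our main result is that the best constant in \eqref{eq:gti}, over all ground spaces, is
\begin{equation}\label{eq:C1}
\frac{n(n^2-n-1)}{n^2+n-4}\;=\;n-1-\frac{(n-2)^2}{n^2+n-4}
\end{equation}
for every $\ell\ge1$. For $n\ge3$ this number lies strictly between $n-2$ and $n-1$, so it
improves both the lower and the upper bound of \cite{MSB}. We obtain it as a special case of
a sharp inequality that also covers the Kantorovich problem with cost
$\sum_{i<j}d(x_i,x_j)^\ell$. We do not need finite supports.

We know of no earlier improvement of the bounds in \cite{MSB}. Best constants for generalized
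metrics were studied by Kiss, Marichal and Teheux \cite{KMT}. They showed that the sum of the
pairwise distances among $n$ \emph{points} has best constant $n-1$. For the Fermat distance,
of which the Wasserstein barycenter distance is an instance, they proved the constant
$n(3n-4)/(4n-4)$. The exact value is left open there and in \cite[Table 1]{KM}; we find its
worst case over all metric spaces. Cohen et al.\ \cite{Cohen} proved generalized metric
properties, with constant $1$, for a barycentric MMOT on the real line. The works
\cite{AS,LA} address the related question of how close to optimal one coupling can be for all
pairs simultaneously.

Our proofs draw on several earlier ideas. Gluing together parts of the couplings on the right
of \eqref{eq:gti} is the approach of \cite{MSB}. Averaging over the choice of a pivot appears
in \cite[Section 1]{AS} for couplings, and in \cite[Proposition 3.4]{KMT} for Fermat points.
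Our extremal space is a weighted form of the wall metric on the $\mathbb Z/2$-homology cover
of a graph, a construction that Arzhantseva, Guentner and \v{S}pakula \cite{AGS} used in
coarse geometry.

Section \ref{sec:def} fixes the notation. Section \ref{sec:results} shows that the constant
$n-1$ fails and then states the optimal inequalities. Section \ref{sec:three} proves the
simplest case, which contains the main idea, and Section \ref{sec:num} compares the old and
new constants. The general proofs are in the appendices.

\section{Definitions and setup}\label{sec:def}

\textbf{Lists.} We put $[n]\triangleq\{1,\dots,n\}$ and shorten $\p^1,\dots,\p^n$ to
$\p^{1:n}$. For $0\le r\le n$ we put $I_r\triangleq\{0,1,\dots,n\}\setminus\{r\}$. Given
$\p^{0:n}$ and a symmetric function $\W$ of $n$ distributions, $\W^{\setminus r}$ is its value
on $(\p^i)_{i\in I_r}$. In particular, $\W^{\setminus0}=\W(\p^{1:n})$.

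\medskip\noindent
\textbf{Probability spaces.} Throughout, $(\Omega,d)$ is a complete separable metric space
and $\ell\in[1,\infty)$. A \emph{distribution} is a Borel probability measure on $\Omega$
with a finite $\ell$th moment. A \emph{coupling} of $(\p^i)_{i\in I}$ is a probability
measure $\pi$ on $\Omega^I$ whose $i$th marginal is $\p^i$ for each $i\in I$. Its marginal on
the coordinates $i$ and $j$ is $\pi^{i,j}$, and
$\inner{d}{\pi^{i,j}}_\ell\triangleq\int d^\ell\,{\rm d}\pi^{i,j}$.

\medskip\noindent
\textbf{Distances and metrics.} We use the notion of generalized metric of \cite{KMT,MSB}.
The constant $K_n$ of \cite{KMT} is the reciprocal of $C(n)$.

\begin{definition}[Generalized metric]\label{def:metric}
Let $C(n)>0$. A real function $\W$ of $n$ distributions is an \emph{$(n,C(n))$-metric} if:
1) it is non-negative; 2) it is invariant under permutations of its arguments; 3) it vanishes
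exactly when all its arguments are equal; 4) for all $\p^{0:n}$ we have
$C(n)\,\W^{\setminus0}\le\sum_{r=1}^n\W^{\setminus r}$. An $(n,1)$-metric is called an
\emph{$n$-metric}. The same terms apply to functions of $n$ elements of any set.
\end{definition}

\begin{definition}[Pairwise MMOT distance]\label{def:pairwise}
Let $1\le\alpha\le\ell$. For a coupling $\pi$, let
$w_{i,j}(\pi)\triangleq\inner{d}{\pi^{i,j}}_\ell^{\alpha/\ell}$. The \emph{cost} of $\pi$ is
the sum of $w_{i,j}(\pi)$ over all unordered pairs of distinct coordinates. We define
$\W_\alpha(\p^{1:n})$ as the infimum of the cost over all couplings of $\p^{1:n}$.
\end{definition}

\begin{remark}
The choice $\alpha=1$ gives \eqref{eq:mmot}, which is Definition 6 of \cite{MSB}, and we keep
writing $\W$ for $\W_1$. The choice $\alpha=\ell$ gives the linear Kantorovich problem with
cost $\sum_{i<j}d(x_i,x_j)^\ell$. In Euclidean space, $\alpha=\ell=2$ is the problem of Gangbo
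and \'Swi\k{e}ch \cite{GS}.
\end{remark}

\begin{definition}[Fermat and barycenter distances]\label{def:bary}
The \emph{Fermat distance} of $n$ points of a metric space $(\mathcal X,\rho)$ is
$F(x_{1:n})\triangleq\inf_{y\in\mathcal X}\sum_{i=1}^n\rho(x_i,y)$. When $\mathcal X$ is the
set of distributions and $\rho$ is the WD, we call it the \emph{Wasserstein barycenter
distance} (WBD), as in \cite{MSB}, and denote it by $\B$.
\end{definition}

\section{Main results}\label{sec:results}

On Dirac masses, $\W$ is the sum of the pairwise distances, and \eqref{eq:gti} holds with
$C(n)=n-1$ \cite[Example 2.4]{KMT}. This is also the upper bound found in \cite{MSB}, so
$n-1$ is the natural guess for the best constant. We first show that the guess is wrong.

\subsection{The constant $n-1$ does not pass from points to distributions}

\begin{theorem}\label{th:negative}
Let $\Omega=\{0,1\}^{15}$ with the Hamming distance. There are distributions $\p^{0:3}$ such
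that, for every $\ell\ge1$, we have $\W^{1,2,3}\ge16$, while each of $\W^{0,1,2}$,
$\W^{0,1,3}$ and $\W^{0,2,3}$ is at most $10$. Hence \eqref{eq:gti} fails for $n=3$ whenever
$C(3)>15/8$.
\end{theorem}

\begin{proof}
Consider binary arrays with rows $0,1,2,3$ and columns $1,2,3$, from which the three
positions $(r,r)$ are deleted. We add arrays modulo $2$, and $e_{i,r}$ is the array with a
single one, at position $(i,r)$. The distance between two arrays is the number of positions
where they differ, with the positions outside row $0$ counted twice. Duplicating those six
positions embeds this space isometrically in $\{0,1\}^{15}$.

Let $\Omega^0$ consist of the arrays whose row sums and column sums are all even. For
$i\in[3]$, let $\Omega^i$ consist of those in which rows $0$ and $i$ have odd sums, and all
other rows and all columns have even sums. Let $\p^i$ be uniform on $\Omega^i$.

Fix $r\in[3]$, draw $X_0$ from $\p^0$, and put $X_i=X_0+e_{0,r}+e_{i,r}$ for
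$i\in[3]\setminus\{r\}$. Then $X_i$ has law $\p^i$, and the three distances are always $3$,
$3$ and $4$. Thus $\W^{\setminus r}\le10$.

Now take any $x_i\in\Omega^i$, $i\in[3]$, and let $\{i,j,k\}=[3]$. The array $x_i+x_j$ has
even column sums, and it has a one in each of the rows $i$ and $j$. Either it equals
$e_{i,k}+e_{j,k}$, and $d(x_i,x_j)=4$, or it has at least four ones, and $d(x_i,x_j)\ge6$. If
two of the three distances equal $4$, the two corresponding arrays occupy different columns,
so the third distance is $8$. Otherwise the distances add up to at least $4+6+6$. In both
cases their sum is at least $16$. By Jensen's inequality, every coupling of $\p^{1:3}$ has
cost at least $16$.
\end{proof}

\subsection{The optimal constant for pairwise MMOT}

For $n=2$, the constant \eqref{eq:C1} is $1$ and \eqref{eq:gti} is the triangle inequality of
the WD. From now on $n\ge3$. Define
\begin{equation}\label{eq:const}
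M\triangleq\binom{n-1}{2},\qquad T\triangleq1+2^\alpha(n-2),\qquad
C_\alpha(n)\triangleq n\,\frac{M+2^{-\alpha}T}{M+T}.
\end{equation}
For $\alpha=1$ we have $2M+T=n^2-n-1$ and $2(M+T)=n^2+n-4$, so $C_1(n)$ is the number
\eqref{eq:C1}.

\begin{theorem}\label{th:main}
For every $(\Omega,d)$, every $n\ge3$ and all $1\le\alpha\le\ell$, the distance $\W_\alpha$
is an $(n,C_\alpha(n))$-metric. In particular, the pairwise MMOT \eqref{eq:mmot} satisfies
\[
\frac{n(n^2-n-1)}{n^2+n-4}\;\W^{\setminus0}\;\le\;\sum_{r=1}^n\W^{\setminus r}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

This constant cannot be increased for any choice of the parameters.

\begin{theorem}\label{th:sharp}
For every $n\ge3$ and all $1\le\alpha\le\ell$, there are a finite metric space and
distributions $\p^{0:n}$ on it such that
\[
\W_\alpha^{\setminus0}=M+T,\qquad
\W_\alpha^{\setminus r}=M+2^{-\alpha}T\quad\text{for all }r\in[n].
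\]
Hence $C_\alpha(n)\,\W_\alpha^{\setminus0}=\sum_{r=1}^n\W_\alpha^{\setminus r}>0$. The space
embeds isometrically in $(\mathbb R^{n^2},\|\cdot\|_1)$. For $\alpha=1$ it also embeds, after
rescaling, in a Hamming cube.
\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\begin{remark}
In \cite{MSB} each distribution has its own finite sample space, and each pair of spaces may
have its own distance $d^{i,j}$. Our proof of the inequality uses only the symmetry of these
distances and the triangle inequalities that link them, so it applies to that setting as
well.
\end{remark}

\begin{remark}
Together, Theorems \ref{th:main} and \ref{th:sharp} show that $\W_\alpha$ is an $n$-metric
over every ground space if and only if $C_\alpha(n)\ge1$. For instance, $C_2(3)=9/8$ and
$C_2(n)\ge n/4$. So MMOT with the cost $\sum_{i<j}d(x_i,x_j)^2$, with no root taken, is an
$n$-metric for every $n\ge3$, although the squared WD is not in general a metric. For fixed
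$\alpha$ and $n\to\infty$ we have $C_\alpha(n)=n-2(2^\alpha-1)+\mathcal O(1/n)$.
\end{remark}

\subsection{The optimal constant for the barycenter distance}

The WBD is the other generalized metric that \cite{MSB} uses for clustering. Define
$B(3)\triangleq15/8$, and $B(n)\triangleq n^2/(n+2)$ for $n\ge4$.

\begin{theorem}\label{th:bary}
Let $n\ge3$. The Fermat distance of every metric space is an $(n,B(n))$-metric. In
particular, so is the WBD. There is a metric space with $2n+1$ points over which no larger
constant is valid, either for the Fermat distance or, for any $\ell\ge1$, for the WBD.
\end{theorem}

\begin{proof}
See Appendix \ref{app:bary}.
\end{proof}

\begin{remark}
For $n=3$ and $n=4$, the number $B(n)$ equals the constant $n(3n-4)/(4n-4)$ of
\cite[Proposition 3.4]{KMT}, and only its optimality is new. For $n\ge5$, it exceeds that
constant by $n(n-2)(n-4)/(4(n-1)(n+2))$.
\end{remark}

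\section{Proof of the generalized triangle inequality for $n=3$, $\ell=1$, and $C(n)=15/8$}
\label{sec:three}

For each $r\in[3]$, take any coupling $\pi^{(r)}$ of $(\p^i)_{i\in I_r}$, and write
$w^{(r)}_{i,j}$ for $w_{i,j}(\pi^{(r)})$. The three costs consist of nine such terms. Let $a$
be the average of the three terms that do not involve the index $0$, and $b$ the average of
the other six. The total cost is $3a+6b$, and we must show that it is at least
$\frac{15}{8}\W^{1,2,3}$.

Draw $(X_0,X_1,X_2)$ from $\pi^{(3)}$. To couple $\p^{1:3}$ we still need a variable $X_3$.
We can obtain it from $\pi^{(1)}$ in two ways.

First, we can draw $X_3$ conditionally on $X_0$, so that $(X_0,X_3)$ has the same law as
under $\pi^{(1)}$. Bounding $d(X_1,X_3)$ and $d(X_2,X_3)$ by going through $X_0$ gives
\begin{equation}\label{eq:three1}
\W^{1,2,3}\le w^{(3)}_{1,2}+\big(w^{(3)}_{0,1}+w^{(1)}_{0,3}\big)
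+\big(w^{(3)}_{0,2}+w^{(1)}_{0,3}\big).
\end{equation}
Second, we can draw $X_3$ conditionally on $X_2$, so that $(X_2,X_3)$ has the same law as
under $\pi^{(1)}$. Bounding $d(X_1,X_3)$ by going through $X_2$ gives
\begin{equation}\label{eq:three2}
\W^{1,2,3}\le w^{(3)}_{1,2}+w^{(1)}_{2,3}+\big(w^{(3)}_{1,2}+w^{(1)}_{2,3}\big).
\end{equation}
Both bounds remain true when the labels $1,2,3$ are permuted. Averaged over the six
permutations, \eqref{eq:three1} becomes $\W^{1,2,3}\le a+4b$, and \eqref{eq:three2} becomes
$\W^{1,2,3}\le4a$. Therefore
\[
3a+6b=\tfrac32(a+4b)+\tfrac38(4a)\ge\tfrac{15}{8}\,\W^{1,2,3},
\]
and taking the infimum over the three couplings finishes the proof.

The general proof has the same shape. The couplings built in \cite{MSB} are glued from
bivariate marginals around a common center, and the distances are bounded by going through
that center. Here one coupling is kept whole and a single variable is attached to it. At most
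$n-1$ of the $\binom n2$ distances then need the triangle inequality, which is why the loss
relative to $n$ is additive rather than multiplicative.

\section{Numerical comparison}\label{sec:num}

Table \ref{tab} evaluates the earlier bounds and the optimal constants. For large $n$, the
guaranteed constant grows by a factor close to $5$ for pairwise MMOT, and close to $4/3$ for
the WBD. The earlier lower bounds were better for the WBD than for pairwise MMOT. The optimal
constants are nearly the same: both are $n-2+\mathcal O(1/n)$.

\begin{table}[h]
\centering
\begin{tabular}{llrrrrrr}
\toprule
 & $n$ & 3 & 4 & 5 & 8 & 10 & 100\\
\midrule
Pairwise & lower bound \cite{MSB} & 1 & 1 & 1 & 1.4 & 1.8 & 19.8\\
 & optimal, $C_1(n)$ & 1.875 & 2.75 & 3.654 & 6.471 & 8.396 & 98.049\\
 & upper bound \cite{MSB} & 2 & 3 & 4 & 7 & 9 & 99\\
\midrule
WBD & lower bound \cite{KMT} & 1.875 & 2.667 & 3.438 & 5.714 & 7.222 & 74.747\\
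 & optimal, $B(n)$ & 1.875 & 2.667 & 3.571 & 6.4 & 8.333 & 98.039\\
\bottomrule
\end{tabular}
\caption{Constants in the generalized triangle inequality, rounded to three decimals. A
larger constant means a stronger inequality.}
\label{tab}
\end{table}

\section{Discussion and future work}

We have found the best constant in the generalized triangle inequality for pairwise MMOT, for
its versions with powers of distances, and for the WBD. In each case finitely supported
distributions attain it.

These constants are worst cases over the ground space, and a particular space can do better.
On the real line, the monotone coupling is optimal for all pairs at once. There $\W$ is a sum
of WDs, and its best constant is $n-1$. In any space with at least two points, the best
constant for $\W$ lies in $[C_1(n),n-1]$, an interval of length less than one. We have not
determined it for Euclidean spaces of dimension two or more. Nor have we determined, for
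$\ell>1$, the best constant for the root $\W_\ell^{1/\ell}$, which is a different distance
from \eqref{eq:mmot}.

\appendix

\section{Useful lemmas}\label{app:lemmas}

From the theory of optimal transport we use two standard facts, both proved in \cite{AG}. One
is that the WD is a metric. The other is the following lemma.

\begin{lemma}[Gluing lemma]\label{lem:glue}
Let $\mathcal X,\mathcal Y,\mathcal Z$ be Polish spaces. Let $\gamma'$ and $\gamma''$ be
probability measures on $\mathcal X\times\mathcal Y$ and $\mathcal Y\times\mathcal Z$ with
the same marginal on $\mathcal Y$. Then some probability measure on
$\mathcal X\times\mathcal Y\times\mathcal Z$ has marginal $\gamma'$ on
$\mathcal X\times\mathcal Y$ and marginal $\gamma''$ on $\mathcal Y\times\mathcal Z$.
\end{lemma}

For $\alpha=1$, the next lemma is Lemma 3 of \cite{MSB}.

\begin{lemma}\label{lem:triangle}
For any coupling $\pi$ and any distinct coordinates $i,j,k$,
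\[
w_{i,k}(\pi)\le2^{\alpha-1}\big(w_{i,j}(\pi)+w_{j,k}(\pi)\big).
\]
\end{lemma}

\begin{proof}
The number $w_{i,k}(\pi)^{1/\alpha}$ is the $L^\ell(\pi)$ norm of $d(x_i,x_k)$. By the
triangle inequality for $d$ and Minkowski's inequality, it is at most
$w_{i,j}(\pi)^{1/\alpha}+w_{j,k}(\pi)^{1/\alpha}$. Now use
$(u+v)^\alpha\le2^{\alpha-1}(u^\alpha+v^\alpha)$, which holds for $u,v\ge0$ by convexity.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{Non-negativity, symmetry and identity}

Every cost is non-negative, and it is finite by the moment assumption. Permuting the
coordinates of a coupling permutes its marginals and preserves its cost, so $\W_\alpha$ is
symmetric. If all the $\p^i$ are equal, the coupling concentrated on the diagonal has cost
zero. Conversely, every coupling satisfies $w_{i,j}(\pi)\ge\W(\p^i,\p^j)^\alpha$. Hence
$\W_\alpha(\p^{1:n})=0$ forces $\p^i=\p^j$ for all $i,j$.

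\subsection{Generalized triangle inequality}

For each $r\in[n]$, fix an arbitrary coupling $\pi^{(r)}$ of $(\p^i)_{i\in I_r}$. Put
\[
w^{(r)}_{i,j}\triangleq w_{i,j}(\pi^{(r)}),\qquad
A_r\triangleq\sum_{i,j\in[n]\setminus\{r\},\ i<j}w^{(r)}_{i,j}.
\]

\begin{lemma}[Attaching one variable]\label{lem:attach}
Let $r,s\in[n]$ be distinct. Then
\begin{equation}\label{eq:attach0}
\W_\alpha^{\setminus0}\le A_r+2^{\alpha-1}\sum_{i\in[n]\setminus\{r\}}
\big(w^{(r)}_{0,i}+w^{(s)}_{0,r}\big),
\end{equation}
and, for every $j\in[n]\setminus\{r,s\}$,
\begin{equation}\label{eq:attachj}
\W_\alpha^{\setminus0}\le A_r+w^{(s)}_{j,r}+2^{\alpha-1}\sum_{i\in[n]\setminus\{j,r\}}
\big(w^{(r)}_{i,j}+w^{(s)}_{j,r}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $j\in\{0,\dots,n\}\setminus\{r,s\}$. Then $j\in I_r$ and $j,r\in I_s$. The measure
$\pi^{(r)}$ and the $(j,r)$-marginal of $\pi^{(s)}$ share only the coordinate $j$, and both
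have marginal $\p^j$ there. Apply Lemma \ref{lem:glue} with
$\mathcal X=\Omega^{I_r\setminus\{j\}}$, and with $\mathcal Y$ and $\mathcal Z$ the
coordinates $j$ and $r$. We get a coupling $\gamma$ of $\p^{0:n}$ whose marginal on $I_r$ is
$\pi^{(r)}$ and whose $(j,r)$-marginal is that of $\pi^{(s)}$.

The marginal of $\gamma$ on $[n]$ is a coupling of $\p^{1:n}$. The pairs that avoid $r$
contribute $A_r$ to its cost, so
\[
\W_\alpha^{\setminus0}\le A_r+\sum_{i\in[n]\setminus\{r\}}w_{i,r}(\gamma).
\]
For $i\ne j$, Lemma \ref{lem:triangle} gives
$w_{i,r}(\gamma)\le2^{\alpha-1}(w^{(r)}_{i,j}+w^{(s)}_{j,r})$. If $j=0$, this covers every
term of the sum and proves \eqref{eq:attach0}. If $j\neq0$, the remaining term is
$w_{j,r}(\gamma)=w^{(s)}_{j,r}$, which proves \eqref{eq:attachj}.
\end{proof}

Let $a$ be the average of $w^{(r)}_{i,j}$ over all ordered triples $(r,i,j)$ of distinct
elements of $[n]$. Let $b$ be the average of $w^{(r)}_{0,i}$ over all ordered pairs $(r,i)$
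of distinct elements of $[n]$. Each $A_r$ has $M$ terms, so the average of $A_r$ over $r$ is
$Ma$. The costs of $\pi^{(1)},\dots,\pi^{(n)}$ add up to
\[
\Sigma=n\big(Ma+(n-1)b\big).
\]

Average \eqref{eq:attach0} over all ordered pairs $(r,s)$ of distinct elements of $[n]$. The
sum $\sum_iw^{(r)}_{0,i}$ averages to $(n-1)b$. The term $w^{(s)}_{0,r}$, which occurs $n-1$
times, averages to $b$. Hence
\begin{equation}\label{eq:avg0}
\W_\alpha^{\setminus0}\le Ma+2^\alpha(n-1)b.
\end{equation}
Next, average \eqref{eq:attachj} over all ordered triples $(r,s,j)$ of distinct elements of
$[n]$. The sum $\sum_iw^{(r)}_{i,j}$ averages to $(n-2)a$, and $w^{(s)}_{j,r}$ averages to
$a$. Hence
\begin{equation}\label{eq:avgj}
\W_\alpha^{\setminus0}\le Ma+a+2^\alpha(n-2)a=(M+T)a.
\end{equation}
Combining \eqref{eq:avg0} and \eqref{eq:avgj}, we obtain
\begin{align*}
\frac{\Sigma}{n}
&=2^{-\alpha}\big(Ma+2^\alpha(n-1)b\big)+(1-2^{-\alpha})Ma\\
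&\ge\Big(2^{-\alpha}+\frac{(1-2^{-\alpha})M}{M+T}\Big)\W_\alpha^{\setminus0}
=\frac{M+2^{-\alpha}T}{M+T}\,\W_\alpha^{\setminus0}.
\end{align*}
The couplings $\pi^{(r)}$ were arbitrary, and the infimum of $\Sigma$ over them is
$\sum_{r=1}^n\W_\alpha^{\setminus r}$. This proves the theorem. \qed

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

\subsection{The space and the distributions}

We extend the construction in Theorem \ref{th:negative}. Let
\[
E\triangleq\{(i,r):0\le i\le n,\ r\in[n],\ i\ne r\},\qquad\Omega\triangleq\{0,1\}^E.
\]
An element of $\Omega$ is a binary array with rows $0,\dots,n$ and columns $1,\dots,n$, from
which the positions $(r,r)$ are deleted. Addition is modulo $2$, and $e_{i,r}$ is the array
with a single one, at $(i,r)\in E$. Define $\beta$ by
\begin{equation}\label{eq:beta}
(1+\beta)^\alpha=\frac{T}{n-1}.
\end{equation}
Since $T\ge2n-3>n-1$, we have $\beta>0$. Give weight $\beta/2$ to each position in row $0$,
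and weight $1/2$ to every other position. Let $d(x,y)$ be the total weight of the positions
where $x$ and $y$ differ.

Scaling each coordinate by its weight embeds $(\Omega,d)$ isometrically in
$(\mathbb R^E,\|\cdot\|_1)$, and $|E|=n^2$. If $\alpha=1$, then $\beta=(n-2)/(n-1)$, so
$2(n-1)d$ has the integer weights $n-2$ and $n-1$. Repeating each coordinate that many times
turns it into a Hamming distance.

Let $\Omega^0$ be the set of arrays whose row sums and column sums are all even. It contains
the zero array. For $i\in[n]$, let $\Omega^i$ be the set of arrays in which rows $0$ and $i$
have odd sums, and all other rows and all columns have even sums. For each
$r\in[n]\setminus\{i\}$, adding $e_{0,r}+e_{i,r}$ changes the parities of rows $0$ and $i$
and no other parity. It is therefore a bijection from $\Omega^0$ to $\Omega^i$. For
$0\le i\le n$, let $\p^i$ be uniform on $\Omega^i$.

\subsection{Upper bound on $\W_\alpha^{\setminus r}$ for $r\in[n]$}

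Draw $X_0$ from $\p^0$, and put $X_i=X_0+e_{0,r}+e_{i,r}$ for $i\in[n]\setminus\{r\}$. By the
bijection above, this is a coupling of $(\p^i)_{i\in I_r}$. For distinct
$i,j\in[n]\setminus\{r\}$ we always have $d(X_i,X_j)=1$ and $d(X_0,X_i)=(1+\beta)/2$. By
\eqref{eq:beta},
\begin{equation}\label{eq:face}
\W_\alpha^{\setminus r}\le M+(n-1)\Big(\frac{1+\beta}{2}\Big)^\alpha=M+2^{-\alpha}T.
\end{equation}

\subsection{Lower bound on $\W_\alpha^{\setminus0}$}

Fix arbitrary points $x_i\in\Omega^i$, $i\in[n]$. We call a pair $\{i,j\}\subseteq[n]$ of
distinct indices \emph{short with label $r$} if $r\in[n]\setminus\{i,j\}$ and
$x_i+x_j=e_{i,r}+e_{j,r}$. A pair that is not short with any label is \emph{long}.

\begin{lemma}\label{lem:pairs}
Let $i,j,k\in[n]$ be distinct.
\begin{enumerate}
\item[(a)] If $\{i,j\}$ is short, then $d(x_i,x_j)=1$. If it is long, then
$d(x_i,x_j)\ge1+\beta$.
\item[(b)] If $\{i,j\}$ and $\{j,k\}$ are short with different labels, then $\{i,k\}$ is long
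and $d(x_i,x_k)=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from the weights. For the second, note that $x_i+x_j$ has even
column sums, so its number of ones is even. Its rows $i$ and $j$ have odd sums, so each
contains a one. If these are its only ones, they lie in the same column and the pair is
short. For a long pair there are therefore at least two further ones. Each has weight at
least $\beta/2$, because $T\le2^\alpha(n-1)$ gives $\beta\le1$. The total weight is at least
$1+\beta$.

(b) If the labels are $r\ne s$, then $x_i+x_k=e_{i,r}+e_{j,r}+e_{j,s}+e_{k,s}$. These are
four distinct positions, each of weight $1/2$.
\end{proof}

\begin{lemma}\label{lem:sum}
We have $\sum_{1\le i<j\le n}d(x_i,x_j)^\alpha\ge M+T$.
\end{lemma}

\begin{proof}
Call $d(x_i,x_j)^\alpha-1$ the \emph{excess} of the pair $\{i,j\}$. It is non-negative by
Lemma \ref{lem:pairs}(a). Since $\binom n2=M+n-1$, we must show that the total excess is at
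least
\[
T-(n-1)=(n-2)(2^\alpha-1).
\]
Say that a long pair $\{i,k\}$ is \emph{bridged} if $\{i,j\}$ and $\{j,k\}$ are both short
for some $j\in[n]\setminus\{i,k\}$.

\emph{Case 1: some long pair $\{i,k\}$ is not bridged.} For each of the $n-2$ other indices
$j$, one of $\{i,j\}$ and $\{j,k\}$ is long. Together with $\{i,k\}$, this gives $n-1$
distinct long pairs. By Lemma \ref{lem:pairs}(a) and \eqref{eq:beta}, each has excess at
least $T/(n-1)-1$. The total excess is thus at least $T-(n-1)$.

\emph{Case 2: every long pair is bridged.} The two short pairs that bridge a long pair
$\{i,k\}$ have different labels, since a common label $r$ would give
$x_i+x_k=e_{i,r}+e_{k,r}$. By Lemma \ref{lem:pairs}(b), every long pair has excess
$2^\alpha-1$. It remains to find $n-2$ long pairs.

In this case some pair is short. Take a short pair $\{i,j\}$, let $r$ be its label, and put
\[
y\triangleq x_i+e_{i,r}=x_j+e_{j,r},\qquad
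K\triangleq\{k\in[n]\setminus\{r\}:x_k+e_{k,r}=y\}.
\]
Then $i,j\in K$ and $r\notin K$, so $2\le|K|\le n-1$. Every pair inside $K$ is short with
label $r$.

Let $h\in[n]\setminus K$, and suppose that $\{h,k\}$ is short for some $k\in K$. Its label is
not $r$. Otherwise we would have $h\ne r$ and $x_h+e_{h,r}=x_k+e_{k,r}=y$, which would put
$h$ in $K$. By Lemma \ref{lem:pairs}(b), the pair $\{h,k'\}$ is then long for every
$k'\in K\setminus\{k\}$.

Consequently, each $h\in[n]\setminus K$ forms a long pair with at least $|K|-1$ elements of
$K$. Since $uv\ge u+v-1$ for positive integers $u$ and $v$, the number of long pairs is at
least $(n-|K|)(|K|-1)\ge n-2$.
\end{proof}

Let $\pi$ be any coupling of $\p^{1:n}$. It is supported on
$\Omega^1\times\dots\times\Omega^n$. Since $\alpha\le\ell$, Jensen's inequality gives
$w_{i,j}(\pi)\ge\int d(x_i,x_j)^\alpha\,{\rm d}\pi$. Summing over the pairs and applying
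Lemma \ref{lem:sum}, we get
\begin{equation}\label{eq:top}
\W_\alpha^{\setminus0}\ge M+T.
\end{equation}
Finally, \eqref{eq:top}, Theorem \ref{th:main} and \eqref{eq:face} give
\[
n(M+2^{-\alpha}T)=C_\alpha(n)(M+T)\le C_\alpha(n)\W_\alpha^{\setminus0}
\le\sum_{r=1}^n\W_\alpha^{\setminus r}\le n(M+2^{-\alpha}T).
\]
So equality holds in \eqref{eq:top}, and in \eqref{eq:face} for every $r$. \qed

\section{Proof of Theorem \ref{th:bary}}\label{app:bary}

Put $m\triangleq\min\{n+2,\,2n-2\}$. Thus $m=4$ if $n=3$, and $m=n+2$ if $n\ge4$. In both
cases
\[
B(n)=\frac{n(m+n-2)}{2m}.
\]

\subsection{Proof of the lower bound on the constant}

The function $F$ is non-negative and symmetric, and it vanishes when its arguments are equal.
Since $F(x_{1:n})\ge\rho(x_i,x_j)$ for all $i,j$, it vanishes only then.

Fix $x_0,\dots,x_n\in\mathcal X$ and arbitrary $y_1,\dots,y_n\in\mathcal X$. Let $a$ be the
average of $\rho(x_i,y_r)$ over ordered pairs of distinct $i,r\in[n]$, and let $b$ be the
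average of $\rho(x_0,y_r)$ over $r\in[n]$. Then
\[
\Sigma\triangleq\sum_{r=1}^n\sum_{i\in I_r}\rho(x_i,y_r)=n\big((n-1)a+b\big).
\]
Take distinct $r,s\in[n]$ and $j\in\{0,\dots,n\}\setminus\{r,s\}$. Use $y_r$ as a center for
$x_{1:n}$, and bound $\rho(x_r,y_r)$ along the path $x_r,y_s,x_j,y_r$. This gives
\begin{equation}\label{eq:fermat}
F^{\setminus0}\le\sum_{i\in[n]\setminus\{r\}}\rho(x_i,y_r)
+\big(\rho(x_r,y_s)+\rho(x_j,y_s)+\rho(x_j,y_r)\big).
\end{equation}
We claim that
\begin{equation}\label{eq:threebounds}
F^{\setminus0}\le na+2b,\qquad F^{\setminus0}\le(n+2)a,\qquad F^{\setminus0}\le(2n-2)a.
\end{equation}
The first bound is the average of \eqref{eq:fermat} over $(r,s)$, with $j=0$. The second is
its average over ordered triples $(r,s,j)$ of distinct elements of $[n]$. For the third, use
$x_j$ as the center and average over $j\in[n]$. This bounds $F^{\setminus0}$ by $n-1$ times
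the average of $\rho(x_i,x_j)$ over distinct $i,j\in[n]$. That average is at most $2a$, as we
see by averaging $\rho(x_i,x_j)\le\rho(x_i,y_r)+\rho(x_j,y_r)$ over distinct $i,j,r\in[n]$.
The first and third bounds are those used in \cite[Proposition 3.4]{KMT}. The improvement
comes from the second.

By \eqref{eq:threebounds} we have $a\ge F^{\setminus0}/m$, and so
\[
\frac\Sigma n=\frac12(na+2b)+\frac{n-2}{2}\,a\ge\frac{m+n-2}{2m}\,F^{\setminus0}.
\]
The infimum of $\Sigma$ over $y_{1:n}$ is $\sum_{r=1}^nF^{\setminus r}$. Hence
$B(n)F^{\setminus0}\le\sum_{r=1}^nF^{\setminus r}$.

\subsection{Proof of the upper bound on the constant}

Let $\lambda\triangleq(m-n)/2$, which is $1/2$ or $1$. Consider the bipartite graph with
vertices $u_0,\dots,u_n$ and $v_1,\dots,v_n$, and with an edge $u_iv_r$ whenever $i\ne r$.
The edges at $u_0$ have length $\lambda$, and all the others have length $1$. The graph is
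connected. Let $d$ be its shortest-path metric.

Let $i\in[n]$. Every path that ends at $u_i$ ends with an edge of length $1$, so
$d(v_r,u_i)\ge1$ for all $r$. A path from another $u_j$ to $u_i$ has at least two edges, so
$d(u_0,u_i)\ge1+\lambda$, and $d(u_j,u_i)\ge2$ for $j\in[n]\setminus\{i\}$. A path from $v_i$
to $u_i$ has at least three edges, so $d(v_i,u_i)\ge1+2\lambda$. It follows that
\[
\sum_{i=1}^nd(u_i,y)\ \ge\
\begin{cases}
2n-2&\text{if }y\in\{u_1,\dots,u_n\},\\
n+n\lambda&\text{if }y=u_0,\\
n+2\lambda&\text{if }y\in\{v_1,\dots,v_n\}.
\end{cases}
\]
All three values are at least $m$. For the points $x_i=u_i$, $0\le i\le n$, we thus have
$F^{\setminus0}\ge m$. The center $v_r$ gives $F^{\setminus r}\le n-1+\lambda=(m+n-2)/2$ for
each $r\in[n]$. No constant larger than $n(m+n-2)/(2m)=B(n)$ is therefore valid for $F$.

For the WBD, let $\p^i$ be the Dirac mass at $u_i$. For any distribution $\q$ on the
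vertices, Jensen's inequality gives
\[
\sum_{i=1}^n\W(\p^i,\q)\ge\int\sum_{i=1}^nd(u_i,y)\,{\rm d}\q(y)\ge m,
\]
so $\B^{\setminus0}\ge m$. Taking $\q$ to be the Dirac mass at $v_r$ gives
$\B^{\setminus r}\le(m+n-2)/2$ for each $r\in[n]$, and the same conclusion follows. \qed

\end{document}
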